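# SHARP CONVERGENCE EXPONENTS FOR EMPIRICAL OPTIMAL VALUES UNDER PARETO-TYPE TAILS

Claude

*Autonomous unpublished manuscript*

We consider stochastic programs whose objective is Lipschitz in an $s$-dimensional random vector with marginal tail indices $1<\alpha_1\le\dots\le\alpha_s$. For convex and mixed-binary convex programs with $n$ variables and $N$ independent observations, we determine the worst-case error of the empirical optimal value as a function of $n$, $N$ and all the tail indices. The upper and lower bounds agree up to constants depending on $s$ and the indices, except in explicitly listed critical cases, where they agree up to logarithms. The lower bound applies to every estimator.

For a fixed convex program the error is $o(N^{-\beta})$ in probability for $\beta<\min\{1/2,1-1/\alpha_1\}$, in place of the range $\beta<1/2-1/\alpha_1$ of Kaňková (2010). If the objective is only uniformly continuous in the decision, the further restriction $\beta<1/s$ is necessary. Hence that theorem needs a correction for $s\ge3$.

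*Keywords:* stochastic programming, empirical estimates, convergence rate, heavy tails, Wasserstein metric, convexity, minimax lower bound

*Classification:* 90C15, 62C20

## 1. INTRODUCTION

Let $\xi=(\xi_1,\dots,\xi_s)$ be a random vector with distribution function $F$. Let $X\subset\mathbb R^n$ be nonempty and $g_0:X\times\mathbb R^s\to\mathbb R$. We consider the problem:

Find
$$\varphi(F,X)=\inf\{\mathrm E_F\,g_0(x,\xi)\mid x\in X\}.\tag{1.1}$$

If $F^N$ is the empirical distribution function of a sample $\xi^1,\dots,\xi^N$, then $\varphi(F^N,X)$ is the empirical estimate of (1.1). A basic question is for which $\beta$
$$\mathsf P\{N^\beta|\varphi(F^N,X)-\varphi(F,X)|>t\}\underset{N\to\infty}{\longrightarrow}0\quad\text{for every }t>0.\tag{1.2}$$
Our starting point is the following statement, from which we have eliminated the auxiliary parameters.

**Assertion 1.1.** (Kaňková [10], Theorem 3.3) Let $X$ be compact and the sample independent. Let $g_0$ be uniformly continuous on $X\times\mathbb R^s$ and Lipschitz in $z$, uniformly in $x$. Suppose that the marginal densities satisfy $f_i(t)\le C\alpha_i|t|^{-\alpha_i-1}$ for large $|t|$, where $1<\alpha_1\le\dots\le\alpha_s$. Then (1.2) holds for $0<\beta<1/2-1/\alpha_1$.

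The paper [10] also treats individual probabilistic constraints, and this line of work was continued in [11]. Two general methods now give bounds for (1.1).

The first bounds the error by the Wasserstein distance between $F^N$ and $F$. The results of Fournier and Guillin [8] and of Dedecker and Merlevède [4] then give the exponent $\min\{1/2,1/s,1-1/\alpha_1\}$; see [2] for $s=1$. This bound is independent of $n$ but deteriorates with $s$.

The second discretizes the decision variable. Under Lipschitz or Hölder conditions in $x$ and suitable moment conditions, it gives the order $(n/N)^{1/2}$ up to logarithms [14, 15]. Maximal inequalities for infinite variance are given in [5]. This method makes no use of regularity in $z$. Better dependence on $n$ is known for convex problems when the subgradients in $x$ are controlled and the geometry of $X$ is favourable [3, 9, 13]. We make no assumption of that kind.

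We find the rate that results when convexity in $x$ and the Lipschitz property in $z$ are used together. Put
$$a_k=\frac1k\sum_{i=1}^k\frac1{\alpha_i},\qquad k=1,\dots,s,$$
and, for $1\le m\le N$,
$$\rho(m,N)=\max\Big\{N^{-1/2},\ \ N^{a_1-1},\ \ \Big(\frac mN\Big)^{1/2}m^{-1/s},\ \ \max_{1\le k\le s}\Big(\frac mN\Big)^{1-a_k}m^{-1/k}\Big\}.\tag{1.3}$$
Theorem 3.1 shows that, for convex programs with $n$ variables and independent samples, the worst-case mean error has order $\rho(\min\{n,N\},N)$, and that no estimator does better. Logarithmic factors are lost only in the critical cases of Definition 2.1.

**Remarks.**

1. Let $s\ge3$, $\alpha_1>s/(s-1)$ and $n=\lceil N^\gamma\rceil$ with $0<\gamma<1$. Then $\rho(n,N)$ is smaller by a power of $N$ than both the Wasserstein bound and $(n/N)^{\min\{1/2,1-1/\alpha_1\}}$. Those two bounds involve only the heaviest tail, whereas the true exponent involves the partial harmonic means $1/a_k$ of the tail indices.

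2. Assertion 1.1 is false as stated when $1/2-1/\alpha_1>1/s$; see Theorem 3.3. Its proof uses [10, Proposition 2.1], which bounds $|\varphi(F,X)-\varphi(G,X)|$ by distances between the marginals of $F$ and $G$. That bound fails in general for $s\ge2$. For example, take $g_0=|z_1-z_2|$ and the uniform distributions on the unit square and on its diagonal. Proposition 2.3 below serves as a replacement.

## 2. DEFINITIONS AND AUXILIARY ASSERTIONS

The symbol $\|\cdot\|$ denotes the $\mathcal L_1$ norm. We write $Pu=\mathrm E_Fu(\xi)$ and $P_Nu=N^{-1}\sum_{i\le N}u(\xi^i)$. The vector $\alpha=(\alpha_1,\dots,\alpha_s)$ is fixed, with $1<\alpha_1\le\dots\le\alpha_s<\infty$. Thus $1>a_1\ge\dots\ge a_s>0$. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $s$ and $\alpha$.

We use the following assumptions.

- **B.1** $|g_0(x,z)-g_0(x,z')|\le L\|z-z'\|$ for all $x,z,z'$, and $\inf_{x\in X}g_0(x,0)>-\infty$.
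- **B.2** $\xi^1,\xi^2,\dots$ are independent with distribution function $F$.
- **B.3** $F$ belongs to the class $\mathcal F_\alpha$ defined by $\mathsf P\{|\xi_i|>t\}\le t^{-\alpha_i}$ for $t\ge1$, $i=1,\dots,s$.

The dependence among the components of $\xi$ is arbitrary. Tails bounded by $(\kappa/t)^{\alpha_i}$ reduce to B.3 on replacing $\xi$ by $\xi/\kappa$ and $L$ by $\kappa L$. In this sense the hypotheses of Assertion 1.1 imply B.1–B.3. Under B.1, $\varphi(F^N,X)$ is a finite Lipschitz function of the sample, and so is measurable.

**Definition 2.1.** Problem (1.1) has *order* $d\in\{1,2,\dots\}$ if $X$ is a union of at most $2^d$ convex sets of dimension at most $d$, and $g_0(\cdot,z)$ is convex on each of them for every $z$. Every problem has order $d=\infty$.

The vector $\alpha$ is *critical* if at least one of the following holds:

- (i) $\alpha_1=2$;
- (ii) $s=2$ and $\alpha_1>2$;
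- (iii) $s\ge3$ and $a_s=1/2$;
- (iv) $\alpha_1=\dots=\alpha_k=k/(k-1)$ for some $3\le k\le s$.

Convex and mixed-binary convex programs in $n$ variables have order $n$. A problem with at most $2^d$ feasible points has order $d$.

For $0<p\le1$ and $q\ge1$, put $b_i=p^{-1/\alpha_i}$ and
$$r=r(p,q)=\max_kp^{-a_k}q^{-1/k}=\max_k(b_1\cdots b_k/q)^{1/k}.$$
Since $b_1\ge\dots\ge b_s$, we have $\prod_i\max\{1,b_i/r\}=\max_{0\le k\le s}\prod_{i\le k}(b_i/r)=q$. Hence
$$r\le b_1,\qquad q\le\prod_{i=1}^s\lceil b_i/r\rceil\le2^sq.\tag{2.1}$$

### 2.1. Stability assertions

The minimum of a convex function is stable under convex perturbations that are small on a suitable finite set. The size of this set depends neither on the accuracy nor on a Lipschitz constant. The choice of the centre in the proof is the averaging argument of Stein [16].

**Lemma 2.2.** Let $Y$ be a nonempty compact convex set of dimension at most $d$. Let $f$ be continuous and convex on $Y$, and let $\varepsilon>0$. There is a set $S\subset Y$ with $|S|\le155^d$ such that every convex $h:Y\to\mathbb R$ with $|h-f|\le\varepsilon$ on $S$ satisfies
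$$\Big|\inf_Yh-\min_Yf\Big|\le4\varepsilon.$$

*Proof.* The case of a single point is trivial. Passing to the affine hull and decreasing $d$, we may assume that $Y\subset\mathbb R^d$ has interior points. We may also assume $\min f=f(x^*)=0$.

The sets $K=\{f\le\varepsilon\}$ and $K'=\{f\le3\varepsilon\}$ are compact and convex, with nonempty interior. Since $x^*+(K'-x^*)/3\subset K$, we have $\operatorname{vol}K'\le3^d\operatorname{vol}K$. By Fubini's theorem,
$$\int_K\operatorname{vol}\big(K\cap(2c-K)\big)\,\mathrm dc=2^{-d}(\operatorname{vol}K)^2.$$
So the integrand is at least $2^{-d}\operatorname{vol}K$ at some $c\in K$. Move the origin to $c$. Then $B=K\cap(-K)$ is the unit ball of a norm, and $\operatorname{vol}B\ge6^{-d}\operatorname{vol}K'$.

In this norm, let $S_1$ be a maximal subset of $B$ with mutual distances greater than $1/2$. Let $S_2$ be a maximal subset of $Y\cap3K'$ with mutual distances greater than $1/4$. The translates of $B/4$ by the points of $S_1$ are disjoint and lie in $\frac54B$. The translates of $B/8$ by the points of $S_2$ are disjoint and lie in $\frac{25}8K'$. Therefore $|S_1|\le5^d$ and $|S_2|\le150^d$. Put $S=S_1\cup S_2$.

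Maximality gives $B\subset S_1+B/2$, and comparison of support functions yields $B/2\subset\operatorname{conv}S_1$. Since $h\le2\varepsilon$ on $S_1$, we obtain $h\le2\varepsilon$ on $B/2$. In particular $\inf h\le2\varepsilon$, and the convex set $H=\{x\in Y:h(x)\le2\varepsilon\}$ contains $0$.

Let $w\in H\cap3K'$. Then $w/2\in Y\cap3K'$, so there are $y\in S_2$ and $b\in B$ with $y=w/2+b/4$. As $y$ is the midpoint of $w$ and $b/2$,
$$f(y)-\varepsilon\le h(y)\le\tfrac12h(w)+\varepsilon.$$
Because $f(y)\ge0$, this gives $h(w)\ge-4\varepsilon$. Because $h(w)\le2\varepsilon$, it also gives $y\in K'$, and hence $w=2y-b/2\in\frac52K'$.

Thus $H$ does not meet the boundary of $3K'$. Being convex and containing $0$, it lies in $3K'$. So $h\ge-4\varepsilon$ on $H$, and therefore on $Y$. □

For a Borel map $\pi:\mathbb R^s\to\mathbb R^s$ with finite range, put
$$D(z)=\|z-\pi(z)\|,\qquad W_N(\pi)=\sup\{|(P_N-P)(h\circ\pi)|:\ h\text{ is 1-Lipschitz},\ h(0)=0\}.$$
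Thus $W_N(\pi)$ is the Wasserstein distance between the law of $\pi(\xi)$ and its empirical counterpart. The next proposition shows that convexity reduces the cost of replacing $\xi$ by $\pi(\xi)$ by the factor $\sqrt{d/N}$, when that cost is measured in mean square.

**Proposition 2.3.** Let B.1 and B.2 hold, let $\mathrm E_F\|\xi\|<\infty$, and let the problem have order $d<\infty$. For every such $\pi$ and every Borel set $Z\subset\mathbb R^s$,
$$\mathrm E|\varphi(F^N,X)-\varphi(F,X)|\le CL\Big[\mathrm EW_N(\pi)+\sqrt{\frac dN\,P(D^2\mathbf 1_Z)}+P(D\mathbf 1_{Z^c})\Big],\tag{2.2}$$
where $C$ is an absolute constant. For $Z=\emptyset$ the inequality also holds when $d=\infty$, with the middle term omitted.

*Proof.* Take $L=1$ and put $u_x(z)=g_0(x,z)-g_0(x,\pi(z))$, so that $|u_x|\le D$. For every Borel set $Z'$ and every $x\in X$,
$$|(P_N-P)g_0(x,\cdot)|\le V+|(P_N-P)(u_x\mathbf 1_{Z'})|,\qquad V=W_N(\pi)+(P_N+P)(D\mathbf 1_{(Z')^c}).\tag{2.3}$$
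Let $\sigma^2=P(D^2\mathbf 1_Z)$. If $\sigma=0$, and in particular if $Z=\emptyset$, the choice $Z'=\emptyset$ proves the assertion. We may therefore assume $0<\sigma<\infty$.

We may also assume that the convex pieces of $X$ are compact and that $f(x)=Pg_0(x,\cdot)$ is continuous on each of them. Indeed, a finite convex function on a convex set is continuous on the relative interior and has the same infimum there. So we can exhaust the relative interior of each piece by increasing compact convex sets and apply Fatou's lemma.

Put
$$\varepsilon_0=\sigma\sqrt{d/N},\qquad\tau=\sigma\sqrt{N/d},\qquad Z'=Z\cap\{D\le\tau\}.$$
Since $P(D\mathbf 1_{Z\setminus Z'})\le\sigma^2/\tau=\varepsilon_0$,
$$\mathrm EV\le\mathrm EW_N(\pi)+2P(D\mathbf 1_{Z^c})+2\varepsilon_0.$$
The function $u_x\mathbf 1_{Z'}$ is bounded by $\tau$ and has variance at most $\sigma^2$. For $t\ge48$, Bernstein's inequality gives
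$$\mathsf P\{|(P_N-P)(u_x\mathbf 1_{Z'})|>t\varepsilon_0/2\}\le2\exp\Big(-\frac{dt^2}{8+8t/3}\Big)\le2e^{-dt/4}.$$

Apply Lemma 2.2 to $f$ on each piece of $X$, with $\varepsilon=t\varepsilon_0$. This produces a deterministic set of at most $310^d\le e^{6d}$ points. If the empirical objective is within $\varepsilon$ of $f$ on this set, the two optimal values differ by at most $4\varepsilon$. By (2.3), for $t\ge48$,
$$\mathsf P\{|\varphi(F^N,X)-\varphi(F,X)|>4t\varepsilon_0\}\le\mathsf P\{V>t\varepsilon_0/2\}+2e^{-t/8}.$$
Integration over $t$ bounds the mean error by $8\,\mathrm EV+196\,\varepsilon_0$. □

### 2.2. Empirical estimates

We choose $\pi$ by decomposing $\mathbb R^s$ into shells and each shell into cells, as is usual for the Wasserstein distance [6, 7, 8]. Here the shells are adapted to the individual tail indices, and the refinement stops at about $d$ cells per shell.

For $m=\min\{d,N\}$, put $J=\lfloor\log_2N\rfloor$ and $\nu=\lfloor\log_2m\rfloor$. Define
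$$\Delta=\{(j,l)\in\mathbb Z^2:\ j\ge0,\ 0\le l\le\nu,\ j+l\le J\},$$
$$\lambda_k(j,l)=j\Big(a_k-\frac12\Big)+l\Big(\frac12-\frac1k\Big),\qquad\Sigma_k=\sum_{(j,l)\in\Delta}2^{\lambda_k(j,l)}.$$

**Proposition 2.4.** Let B.1–B.3 hold and let the problem have order $d\le\infty$. Then
$$\mathrm E|\varphi(F^N,X)-\varphi(F,X)|\lesssim LN^{-1/2}\sum_{k=1}^s\Sigma_k.$$

*Proof.* Write
$$e(j,l)=r(2^{-j},2^l),\qquad t(j,l)=N^{-1/2}2^{(l-j)/2}e(j,l)=N^{-1/2}\max_k2^{\lambda_k(j,l)}.$$
It suffices to bound each of the three terms in the bracket of (2.2) by a constant times $\sum_\Delta t(j,l)$.

Let $Q_j=\prod_i[-2^{j/\alpha_i},2^{j/\alpha_i}]$. Put $A_0=Q_0$ and $A_j=Q_j\setminus Q_{j-1}$ for $j\ge1$. By B.3, $P(A_j)\le2s\,2^{-j}$.

By (2.1), $Q_j$ can be cut into at most $2^{s+l}$ boxes with edges of length at most $2e(j,l)$. Let $\pi_{j,l}:Q_j\to Q_j$ send each box to its centre. This map moves points by at most $s\,e(j,l)$. For $j\le J$, put $l_j=\min\{\nu,J-j\}$ and define $\pi=\pi_{j,l_j}$ on $A_j$. Outside $Q_J$ put $\pi=0$. Finally, let $Z=\bigcup_{j<J-\nu}A_j$.

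*The first term.* On $A_j$, $j\le J$, define
$$y_{l_j}=\pi,\qquad y_{l-1}=\pi_{j,l-1}\circ y_l\quad(1\le l\le l_j),\qquad y_{-1}=0.$$
Then $\|y_l-y_{l-1}\|\le2s\,e(j,l)$. For $l\ge1$ this follows from $e(j,l-1)\le2e(j,l)$, and for $l=0$ from $e(j,0)=2^{j/\alpha_1}$.

If $h$ is 1-Lipschitz and $h(0)=0$, then on $A_j$
$$h\circ\pi=\sum_{l=0}^{l_j}(h\circ y_l-h\circ y_{l-1}).$$
The $l$th summand is bounded by $2s\,e(j,l)$. It is constant on each of the at most $2^{s+l}$ level sets $G\subset A_j$ of $y_l$, and these sets do not depend on $h$. By the Cauchy–Schwarz inequality,
$$\sum_G\mathrm E|(P_N-P)(G)|\le\sum_G\sqrt{P(G)/N}\le\sqrt{2^{s+l}P(A_j)/N}.$$
Hence $\mathrm EW_N(\pi)\lesssim\sum_\Delta t(j,l)$.

*The second term.* If $Z\ne\emptyset$, then $\nu<J$, so $d=m<2^{\nu+1}$. Also $l_j=\nu$ for $j<J-\nu$. Therefore
$$\sqrt{\frac dNP(D^2\mathbf 1_Z)}\lesssim\sum_{j<J-\nu}\sqrt{\frac{2^\nu}N}\,2^{-j/2}e(j,\nu)=\sum_{j<J-\nu}t(j,\nu).$$

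*The third term.* For $J-\nu\le j\le J$ we have $l_j=J-j$, and
$$P(D\mathbf 1_{A_j})\lesssim2^{-j}e(j,J-j)\lesssim t(j,J-j).$$
The shells with $j>J$ contribute at most a constant times $\sum_{j>J}2^{j(a_1-1)}\lesssim t(J,0)$. □

**Lemma 2.5.** For every $k$,
$$\Sigma_k\lesssim\sqrt N\rho(m,N)\log(eN)\log(em).$$
If $\alpha$ is not critical, then $\Sigma_k\lesssim\sqrt N\rho(m,N)$.

*Proof.* With $c_k=1-a_k-1/k$,
$$\sqrt N\rho(m,N)=\max\big\{1,\ N^{a_1-1/2},\ m^{1/2-1/s},\ \max_kN^{a_k-1/2}m^{c_k}\big\}.\tag{2.4}$$
The linear function $\lambda_k$ attains its maximum over $\Delta$ at one of the points $(0,0)$, $(J,0)$, $(0,\nu)$, $(J-\nu,\nu)$. At these points $2^{\lambda_k}$ is bounded, up to constants, by the respective entries of (2.4). Since $|\Delta|\le(J+1)(\nu+1)$, the first assertion follows.

Now let $\alpha$ be noncritical, so that $a_1\ne1/2$. If $a_1<1/2$, then $s\ne2$ and $\lambda_k\le j(a_1-1/2)+l(1/2-1/s)$. Summing two geometric series gives $\Sigma_k\lesssim\max\{1,m^{1/2-1/s}\}$.

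If $a_1>1/2$, every fixed power of $\log(eN)$ is $\lesssim N^{a_1-1/2}$. There are four cases.

1. *$a_k>1/2$.* Writing $\lambda_k=(j+l)(a_k-1/2)+lc_k$, we get
$$\Sigma_k\lesssim N^{a_k-1/2}\sum_{l=0}^\nu2^{lc_k}.$$
If $c_k\ne0$, this is $\lesssim N^{a_k-1/2}\max\{1,m^{c_k}\}$. If $c_k=0$, then $k\ge3$, and $a_k<a_1$ because (iv) is excluded. In that case $\Sigma_k\lesssim N^{a_k-1/2}\log(eN)\lesssim N^{a_1-1/2}$.

2. *$a_k\le1/2$ and $k\le2$.* Here $\lambda_k\le0$, so $\Sigma_k\lesssim\log^2(eN)$.

3. *$a_k<1/2$ and $k\ge3$.* Geometric summation gives $\Sigma_k\lesssim m^{1/2-1/k}\le m^{1/2-1/s}$.

4. *$a_k=1/2$ and $k\ge3$.* Then $k<s$, because (iii) is excluded, and $\Sigma_k\lesssim m^{1/2-1/k}\log(eN)$. If $m^{1/k-1/s}\ge\log(eN)$, this is at most $m^{1/2-1/s}$. Otherwise it is bounded by a fixed power of $\log(eN)$.

In each case $\Sigma_k$ is at most a constant times (2.4). □

### 2.3. Least favourable distributions

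The lower bound compares two mixtures of distributions, a standard method described in [17]. The feasible set is generated by random sign vectors. That a moderately large random set of signs imitates the full mixture is a second-moment form of Wyner's soft covering argument [18].

**Lemma 2.6.** Let $q,N$ be positive integers and $q/N\le p\le1$. There exist

- a polytope $X\subset[-1,1]^q$,
- a bounded function $g_0$ that is linear in $x$ and satisfies B.1 with $L=1$,
- a finite family $\mathcal G\subset\mathcal F_\alpha$ whose marginal densities satisfy $f_i(t)\le|t|^{-\alpha_i-1}$ for $|t|>1$,

such that, under B.2, every estimator $T=T(\xi^1,\dots,\xi^N)$ satisfies
$$\max_{F\in\mathcal G}\mathsf P_F\Big\{|T-\varphi(F,X)|\ge c\,r(p,q)\sqrt{pq/N}\Big\}\ge\frac14.$$
The constant $c>0$ depends only on $s$.

*Proof.* *The objective.* Let $b_i$ and $r$ be as in (2.1). Cut the $i$th edge of $R=\prod_i[0,b_i]$ into $\lceil b_i/r\rceil$ equal parts. This gives $q'$ congruent cells, where $q\le q'\le2^sq$. Select $q$ of them, and bisect the $u$th one perpendicularly to the first axis into $C_u^+$ and $C_u^-$.

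The set $I=\{i:b_i\ge r\}$ contains $1$, and the edges with $i\notin I$ have not been cut. So the projections of the half-cells onto $\mathbb R^I$ have pairwise disjoint interiors $U_u^\pm$. All edges of these projections have length at least $r/4$. Define
$$\psi_u(z)=\operatorname{dist}(z_I,\mathbb R^I\setminus U_u^+)-\operatorname{dist}(z_I,\mathbb R^I\setminus U_u^-),\qquad g_0(x,z)=-\sum_{u=1}^qx_u\psi_u(z).$$
For $x\in[-1,1]^q$, the function $g_0(x,\cdot)$ is 1-Lipschitz. Indeed, as a function of $z_I$ it is 1-Lipschitz on the closure of each $U_u^\pm$, and it vanishes outside the union of these open sets.

The mean of $\psi_u$ over $C_u^\pm$ equals $\pm\mu$, where $\mu$ does not depend on $u$. On the box concentric with $U_u^\pm$ and of half its size, $|\psi_u|\ge r/16$. Hence $\mu\ge2^{-s}r/16$.

*The distributions.* Let $P_0$ be the mixture of the uniform distributions on $[-1,0]^s$ and on $R$, with weights $1-p/2$ and $p/2$. Each cell has mass $w=p/(2q')$, and $Nw\ge2^{-s-1}$. Put $\eta=(2^{s+6}Nw)^{-1/2}\le1$. For $v\in\{-1,1\}^q$ define
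$$\frac{\mathrm dP_v}{\mathrm dP_0}=1+\eta\sum_uv_u\big(\mathbf 1_{C_u^+}-\mathbf 1_{C_u^-}\big).$$
Let $\mathcal G$ consist of $P_0$ and all the $P_v$. For $1<t\le b_i$, their $i$th marginal densities are at most $p/b_i=b_i^{-\alpha_i-1}\le t^{-\alpha_i-1}$. They vanish at all other $t$ with $|t|>1$. Thus $\mathcal G\subset\mathcal F_\alpha$.

We have $P_0g_0(x,\cdot)=0$ and
$$P_vg_0(x,\cdot)=-\Gamma\,\frac{\langle x,v\rangle}q,\qquad\Gamma=\eta w\mu q\ge c'r\sqrt{pq/N},$$
where $c'>0$ depends only on $s$. The likelihood ratio $\Lambda_v=\mathrm dP_v^{\otimes N}/\mathrm dP_0^{\otimes N}$ satisfies
$$\mathrm E_0\Lambda_v^2=(1+\eta^2wq)^N\le e^{q/128}.\tag{2.5}$$
It remains to choose $X$ so that every estimator errs by at least $\Gamma/4$ with probability at least $1/4$ under some member of $\mathcal G$.

*The case $q<64$.* Let $X=\{v\}$ with $v=(1,\dots,1)$. The optimal values under $P_0$ and $P_v$ are $0$ and $-\Gamma$. By (2.5), the total variation distance between the two laws of the sample is at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. So the two error probabilities have sum at least $1/2$.

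*The case $q\ge64$.* Let $M=\lceil e^{q/16}\rceil$ and $\bar\Lambda=2^{-q}\sum_v\Lambda_v$. If $v^1,\dots,v^M$ are independent uniform sign vectors, then by (2.5) the mean of
$$\mathrm E_0\Big(\frac1M\sum_{j=1}^M\Lambda_{v^j}-\bar\Lambda\Big)^2$$
is at most $e^{q/128}/M<1/16$. Fix sign vectors for which this quantity is at most $1/16$. The two mixtures with densities $M^{-1}\sum_j\Lambda_{v^j}$ and $\bar\Lambda$ are then within $1/8$ in total variation.

Let $X=\operatorname{conv}\{v^1,\dots,v^M\}$. Under each $P_{v^j}$ the optimal value is $-\Gamma$. For a uniform sign vector $v$, Hoeffding's inequality gives
$$\mathsf P\Big\{\max_j\langle v^j,v\rangle\ge q/2\Big\}\le Me^{-q/8}\le2e^{-4}<\frac18.$$
So the optimal value under $P_v$ exceeds $-\Gamma/2$ for at least $7/8$ of all $v$.

Suppose that every error probability were below $1/4$. Then the event $\{T<-3\Gamma/4\}$ would have probability above $3/4$ under the first mixture and at most $3/8$ under the second. This contradicts the total variation bound. □

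## 3. MAIN RESULTS

### 3.1. Finite samples

**Theorem 3.1.** Let $N\ge1$, $d\in\{1,2,\dots,\infty\}$ and $m=\min\{d,N\}$. There are constants $C,c>0$, depending only on $s$ and $\alpha$, with the following properties.

1. If B.1–B.3 hold, the problem has order $d$ and $\alpha$ is not critical, then
$$\mathrm E|\varphi(F^N,X)-\varphi(F,X)|\le CL\,\rho(m,N).$$
For critical $\alpha$ the same bound holds with the additional factor $\log(eN)\log(em)$.

2. For every $\alpha$ and $L>0$ there is a problem satisfying B.1, with $X$ a polytope in $\mathbb R^m$ and $g_0$ linear in $x$, such that under B.2
$$\inf_T\ \sup_{F\in\mathcal F_\alpha}\mathsf P_F\{|T-\varphi(F,X)|\ge cL\,\rho(m,N)\}\ge\frac14.$$
The infimum is over all estimators based on $N$ observations.

*Proof.* The first assertion follows from Proposition 2.4 and Lemma 2.5.

The four entries of (1.3) are the values of $r(p,q)\sqrt{pq/N}$ at
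$$(p,q)=(1,1),\quad(1/N,1),\quad(1,m),\quad(m/N,m).$$
Each pair satisfies $q\le m$ and $q/N\le p\le1$. Apply Lemma 2.6 to the pair with the largest value, embed $\mathbb R^q$ in $\mathbb R^m$, and multiply $g_0$ by $L$. □

### 3.2. Convergence rate

For $0\le\gamma\le1$ put
$$\beta^*(\gamma)=\min\Big\{\frac12,\ \ 1-\frac1{\alpha_1},\ \ \frac{1-\gamma}2+\frac\gamma s,\ \ \min_{1\le k\le s}\Big[(1-\gamma)(1-a_k)+\frac\gamma k\Big]\Big\}.$$
This function is concave, with
$$\beta^*(0)=\min\Big\{\frac12,1-\frac1{\alpha_1}\Big\},\qquad\beta^*(1)=\min\Big\{\frac12,1-\frac1{\alpha_1},\frac1s\Big\}.$$
Remark 1 of the Introduction follows from $\beta^*(\gamma)\ge(1-\gamma)\beta^*(0)+\gamma\beta^*(1)$.

**Corollary 3.2.** Let $0\le\gamma\le1$. The convergence (1.2) holds uniformly over all problems of order $\lceil N^\gamma\rceil$ satisfying B.1–B.3 with $L=1$ if and only if $\beta<\beta^*(\gamma)$. No other estimator achieves this uniform convergence for any $\beta\ge\beta^*(\gamma)$.

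*Proof.* The quantity $\rho(\lceil N^\gamma\rceil,N)$ lies between two constant multiples of $N^{-\beta^*(\gamma)}$. Apply Theorem 3.1 and Markov's inequality. □

We now fix the problem, as in Assertion 1.1. The first part of the next theorem also follows from [4, 8], and the Hölder case of the second part uses the usual discretization of $X$. They are included to give the complete corrected form of that assertion.

**Theorem 3.3.** Let B.1–B.3 hold.

1. The convergence (1.2) holds for $\beta<\beta^*(1)$.

2. It holds for $\beta<\beta^*(0)$ if the problem has finite order. The same is true if $X$ is bounded and, for some $L',\theta>0$,
$$|g_0(x,z)-g_0(x',z)|\le L'(1+\|z\|)\|x-x'\|^\theta\quad\text{for all }x,x',z.\tag{3.1}$$

3. For every $\alpha$ there is a problem satisfying the hypotheses of Assertion 1.1 for which (1.2) fails at $\beta=\beta^*(1)$. There is also a convex such problem for which it fails at $\beta=\beta^*(0)$.

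*Proof.* Part 1 and the finite-order case of part 2 follow from Theorem 3.1.

Under (3.1), replace $X$ by a maximal $N^{-1/\theta}$-separated subset. This changes both optimal values by $O(1/N)$ in mean. The subset has $O(N^{n/\theta})$ points, so the new problem has order $O(\log N)$. Since $\rho(m,N)\le mN^{-\beta^*(0)}$, Theorem 3.1 completes part 2.

For part 3, first let $X=[0,1]$ and $g_0(x,z)=z_1$. If $F$ is uniform on $[0,1]^s$, the central limit theorem shows that (1.2) fails at $\beta=1/2$. If $\alpha_1<2$, let instead $\mathsf P\{\xi_1>t\}=t^{-\alpha_1}$ for $t\ge1$. The error multiplied by $N^{1-1/\alpha_1}$ then has a nondegenerate stable limit. So (1.2) fails at $\beta^*(0)$ for a convex problem.

It remains to exclude $\beta=1/s$. Let $F$ be uniform on $[0,1]^s$, and let $\mathcal H$ be the set of 1-Lipschitz functions on the cube with integral zero. This set is convex, and it is compact in the uniform norm. Every nonempty compact metric space is a continuous image of the Cantor set. Extending such a map affinely across the gaps of the Cantor set, we obtain a continuous surjection $x\mapsto h_x$ from $X=[0,1]$ onto $\mathcal H$.

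Let $\Pi$ be the coordinatewise projection onto the cube, and put $g_0(x,z)=h_x(\Pi z)$. This function is bounded, uniformly continuous on $X\times\mathbb R^s$ and 1-Lipschitz in $z$. Moreover $\varphi(F,X)=0$.

Given a sample, let $\zeta(z)=\min_{i\le N}\|z-\xi^i\|$. The function $\zeta-\int_{[0,1]^s}\zeta$ belongs to $\mathcal H$, and $\zeta$ vanishes at the sample points. The set $\{\zeta\le t\}$ has volume at most $N(2t)^s$, which equals $1/2$ for $t=\frac12(2N)^{-1/s}$. Therefore, almost surely,
$$\varphi(F^N,X)\le-\int_{[0,1]^s}\zeta(z)\,\mathrm dz\le-\tfrac18N^{-1/s}.$$
So (1.2) fails at $\beta=1/s$. □

**Remark.** The last example has bounded support. For $s\ge3$ it therefore also contradicts the thin-tail statement [10, Theorem 3.2].

We turn to individual probabilistic constraints. For functions $g_1,\dots,g_s$ on $X$ and levels $\delta_i\in(0,1)$, put
$$y_i(F)=\sup\{t:\mathsf P_F\{\xi_i\ge t\}\ge\delta_i\},\qquad X(y)=\{x\in X:g_i(x)\le y_i,\ i=1,\dots,s\},$$
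and $X_F=X(y(F))$. We use the following assumption.

- **B.4** Each $\xi_i$ has a density bounded below by some $\vartheta>0$ near $y_i(F)$. There is a constant $\bar L$ such that, for $y$ near $y(F)$, the set $X(y)$ is nonempty and
$$|\varphi(F,X(y))-\varphi(F,X_F)|\le\bar L\|y-y(F)\|.$$

It is implied by the conditions A.4, A.5 and (2.8) of [10].

**Theorem 3.4.** Let B.1–B.4 hold. Then
$$N^\beta|\varphi(F^N,X_{F^N})-\varphi(F,X_F)|\longrightarrow0\quad\text{in (outer) probability}$$
for $\beta<\beta^*(1)$. The convergence holds for $\beta<\beta^*(0)$ in each of the following cases:

1. the problem has finite order and the $g_i$ are convex on each convex piece of $X$;
2. $X$ is bounded and (3.1) holds.

*Proof.* Fix $u>0$ and put $y^\pm=y(F)\pm uN^{-1/2}(1,\dots,1)$. For large $N$,
$$\mathsf P\{\xi_i\ge y_i^+\}\le\delta_i-\vartheta uN^{-1/2},\qquad\mathsf P\{\xi_i\ge y_i^-\}\ge\delta_i+\vartheta uN^{-1/2}.$$
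By Hoeffding's inequality, $y^-\le y(F^N)\le y^+$ outside an event of probability at most $2se^{-2\vartheta^2u^2}$. In that case $X(y^-)\subset X_{F^N}\subset X(y^+)$, and hence
$$|\varphi(F^N,X_{F^N})-\varphi(F,X_F)|\le\max_\pm|\varphi(F^N,X(y^\pm))-\varphi(F,X(y^\pm))|+\bar LsuN^{-1/2}.$$

The sets $X(y^\pm)$ are deterministic. In case 1 they give problems of the same order as the original one. In case 2 their separated subsets obey the same cardinality bound as those of $X$. The constants in Theorem 3.1 do not depend on the feasible set. So, as in Theorem 3.3, $N^\beta$ times the right-hand side tends to zero in mean in the stated ranges of $\beta$. Let $N\to\infty$ and then $u\to\infty$. □

## 4. APPLICATION TO PORTFOLIO SELECTION

Consider $n$ instruments whose returns $R_1(\xi),\dots,R_n(\xi)$ are $L$-Lipschitz functions of $s$ risk factors. Options on $s$ underlying assets are an example, and $n$ may then be much larger than $s$. Put
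$$X=\Big\{x\in\mathbb R^n:x\ge0,\ \sum_jx_j\le1\Big\},\qquad h(x,z)=\sum_jx_jR_j(z).$$
Let $K>0$ and let $\ell(t)$ be one of $|t|$, $t^+$, $t^-$. The mean–deviation problem (see [10, 12]) is:

Find
$$\Phi(F)=\max_{x\in X}\Big[\mathrm E_Fh(x,\xi)-K\,\mathrm E_F\,\ell\big(h(x,\xi)-\mathrm E_Fh(x,\xi)\big)\Big].$$

**Proposition 4.1.** Let B.2 and B.3 hold and let $\alpha$ be noncritical. Then
$$\mathrm E|\Phi(F^N)-\Phi(F)|\lesssim(1+K)L\,\rho(\min\{n,N\},N).$$
For critical $\alpha$ the bound holds with the logarithmic factor of Theorem 3.1.

*Proof.* The functions $\mu(x)=Ph(x,\cdot)$ and $\mu_N(x)=P_Nh(x,\cdot)$ are linear. Hence
$$g_0(x,z)=-h(x,z)+K\ell\big(h(x,z)-\mu(x)\big)$$
is convex in $x$ and $(1+K)L$-Lipschitz in $z$. Since $\ell$ is 1-Lipschitz,
$$|\Phi(F^N)-\Phi(F)|\le|\varphi(F^N,X)-\varphi(F,X)|+K\sup_X|\mu_N-\mu|.$$
The two problems with objectives $\pm(h(x,z)-\mu(x))$ have optimal value $0$ and empirical optimal values $\inf_X\pm(\mu_N-\mu)$. So the supremum is at most the sum of their errors. Apply Theorem 3.1 to all three problems. □

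**Example.** Let $s=10$, $\alpha_1=\dots=\alpha_5=5/3$ and $\alpha_6=\dots=\alpha_{10}=5$. This vector is not critical, and
$$\beta^*(\gamma)=\min\Big\{\frac25-\frac\gamma5,\ \frac12-\frac{2\gamma}5\Big\}.$$
With $n=\lceil\sqrt N\rceil$ instruments the mean error is $O(N^{-3/10})$. For comparison, $(n/N)^{1-1/\alpha_1}$ has order $N^{-1/5}$ and the Wasserstein bound has order $N^{-1/10}$. The range of $\beta$ in Assertion 1.1 is empty here.

## 5. DISCUSSION

For objectives that are Lipschitz in the random vector, marginal tail conditions alone give the exponent $\min\{1/2,1-1/\alpha_1,1/s\}$ and no more. Convexity removes the term $1/s$ when the number of decision variables is fixed. Formula (1.3) describes the transition between these two situations. The empirical estimate has the optimal worst-case exponent throughout, and the optimal order when $\alpha$ is not critical. Theorem 3.1 requires neither compactness of $X$, nor densities, nor a modulus of continuity in $x$.

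We have not determined the exact logarithmic factors for critical $\alpha$. They cannot always be omitted. For $\alpha_1=2$, the sample mean of a Pareto variable already has an error of order $(\log N/N)^{1/2}$. For $s=2$, the error in the last example of Theorem 3.3 equals the Wasserstein distance between $F^N$ and $F$, which has that same order [1].

The lower bound concerns the worst feasible set, and particular sets such as the simplex may allow smaller errors. We have not tracked the dependence of the constants on $s$ and $\alpha$, and we have not treated dependent samples or optimal solutions.
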